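\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{Def}{Definition}
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Pro}[Def]{Proposition}
\newtheorem{Cor}[Def]{Corollary}

\newcommand{\bS}{{\bf S}}
\newcommand{\bE}{{\bf E}}
\newcommand{\Ex}{{\rm Ex}}
\newenvironment{pf}{\noindent{\it Proof.}\ }{\hfill$\Box$\par\medskip}

\begin{document}
\title{Permutation Excess Entropy of General Finite-Alphabet Stationary Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the permutation excess entropy with the excess entropy $\bE$ for arbitrary
finite-alphabet stationary processes. Their equality was known for ergodic Markov processes
and for finite hidden Markov models with an ergodic internal process.
First, we prove that the sequence defining the permutation excess entropy always has upper limit
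$\bE-\Delta$, where $\Delta$ is an explicit conditional entropy that vanishes for ergodic processes.
The sequence converges to this value in logarithmic mean, and also outside a set of block lengths
of logarithmic density zero. Thus, for every ergodic process, the permutation excess entropy equals
the excess entropy whenever it exists.
Second, we give a sufficient condition for its existence, and a necessary and sufficient one for
binary processes with finite excess entropy.
Third, we show that it can fail to exist: there are binary mixing processes with arbitrarily small
excess entropy for which the lower limit is $-\infty$. We determine exactly the sets of block lengths
along which this can happen for a process with finite excess entropy.
\end{abstract}

\section{Introduction}
Permutation entropy, introduced by Bandt and Pompe \cite{BP}, describes a time series through the
relative order of its values. At the level of entropy rates this description often loses nothing.
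This was proved for piecewise monotone interval maps by Bandt et al.\ \cite{BKP}, and for
finite-alphabet stationary processes by Amig\'o et al.\ \cite{Amigo,AKK}.
The term after the entropy rate in the growth of block entropy is the excess entropy $\bE$ \cite{CF}.
Haruna and Nakajima \cite{HN1} defined its permutation analogue $\bE^*$ and asked for which
finite-alphabet stationary processes $\bE^*=\bE$ holds. Using a duality between values and orderings,
they proved the equality for ergodic Markov processes, and they gave a non-ergodic counter-example.
For the same ergodic Markov processes they identified $\bE^*$ with the mutual information between
the orderings of the past and of the future \cite{HN2}. They then extended both results to
finite hidden Markov models with an ergodic internal process \cite{HN3}.
For general ergodic processes they recovered $\bE$ by changing the definition, either by passing
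through hidden Markov approximations or by recording ties together with the permutation \cite{HN4}.
Partially ordered alphabets were treated in \cite{Haruna}.
To our knowledge, the question for the original $\bE^*$ has remained open for general ergodic processes.

In this paper, we treat all finite-alphabet stationary processes, ergodic or not, with finite or
infinite excess entropy. Let $E_L^*$ be the permutation entropy of blocks of length $L$ minus
$L$ times the entropy rate, so that $\bE^*=\lim_L E_L^*$ if the limit exists. We prove that
\[
\limsup_{L\to\infty}E_L^*=\bE-\Delta .
\]
Here $\Delta$ is the conditional entropy of the set of letters used by the process, given the process
with these letters renumbered $1,2,\dots$ in increasing order. It is zero for ergodic processes.
The logarithmic means of $E_L^*$ and the mutual information between the orderings of the past and the
future always converge to the same value. So does $E_L^*$ itself outside a sparse set of lengths
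(Theorem \ref{thm:main}).

The limit $\bE^*$ exists if the probability that the $L$-th letter differs from all earlier letters is
$o(1/(L\log L))$ (Theorem \ref{thm:exist}). This probability is $o(1/L)$ for every finite-alphabet
stationary process, so the condition asks only for one more logarithm. It covers all finite
stationary hidden Markov models, including the non-ergodic ones.
However, $o$ cannot be replaced by $O$, and $\bE^*$ need not exist even for a binary mixing process
with finite excess entropy (Theorem \ref{thm:counter}). Our description of the exceptional lengths is
exact. For an infinite set $X$ of lengths, some finite-alphabet stationary process with $\bE<\infty$
has $E_L^*\to-\infty$ along $X$ if and only if $\sum(\log k)/k<\infty$, where the sum is over those $k$
for which $X$ meets $[2^k,2^{k+1})$. If the sum diverges, then every such process has upper limit
$\bE-\Delta$ along $X$ (Corollary \ref{cor:exact}).

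The idea of the proofs is as follows. A permutation fails to reveal the ties in a word only if all
occurrences of some letter precede all occurrences of the next larger one. The resulting loss of
entropy is at most of order $\log L$ times the probability of this event.
As in \cite{HN1}, we cut the word into halves. There, one bounds the probability that a letter is missing
from a half, which can decay arbitrarily slowly for a general ergodic process.
We use instead the event that a letter is missing from a half but present in the whole word.
The probabilities of these events are summable over dyadic scales for every stationary process.
If $\bE<\infty$, the corresponding distribution of scales also has finite entropy, because the past and the
future both see the scale of the current gap between occurrences of a letter.
For the counter-examples, we arrange that a long run of $1$'s is followed by a long run of $2$'s.
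The position of the change carries about $\log L$ bits, and the permutation does not record it.

This paper is organized as follows. Section 2 adapts the duality to words with ties.
Section 3 proves the main theorem. Section 4 gives conditions for the existence of $\bE^*$.
Section 5 constructs the counter-examples.

\section{Values, Orderings and Ties}
In this section we find when a permutation determines the ties in a word, and we bound the
probability that it does not. Throughout, $\log$ has base 2 and $\Ex$ denotes expectation.

\subsection{Standardized Words}
Let $A_n=\{1,\dots,n\}$ and $s=s_1^L\in A_n^L$. We use the two maps of \cite{HN1}.
The {\it permutation type} $\phi(s)=\pi$ is the list $\pi(1)\cdots\pi(L)$ of the positions $1,\dots,L$
sorted by increasing letter, with positions of equal letters in increasing order.
The {\it minimal realization} $\mu(\pi)$ is obtained by cutting this list at its descents, that is,
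wherever $\pi(i)>\pi(i+1)$, and writing the letter $j$ at all positions in the $j$-th piece.
A word is determined by its permutation type and the numbers of occurrences of $1,\dots,n-1$. Hence
\begin{equation}
|\phi^{-1}(\pi)|\le (L+1)^{n-1}.
\label{eq:fibre}
\end{equation}

Let $V(s)$ be the set of letters in $s$. The {\it standardized word} $\sigma(s)$ is obtained by replacing
each letter by its rank in $V(s)$. It records the ordering together with the ties, as does the modified
permutation used in \cite{HN4}. We have $\phi(\sigma(s))=\phi(s)$, and $s$ is determined by the pair
$(\sigma(s),V(s))$. For example, $s=2525$ has $\sigma(s)=\mu(\phi(s))=1212$, whereas $s=2255$ has
$\sigma(s)=1122$ and $\mu(\phi(s))=1111$.

The next lemma is a variant of Theorem 9 (iii) of \cite{HN1} in which some letters may be absent.

\begin{Lem}
Let $s\in A_n^L$, $L\ge2$ and $m=\lfloor L/2\rfloor$. Then $\mu(\phi(s))\in A_n^L$, and the following hold.
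\begin{itemize}
\item[(i)] If $V(s_1^m)=V(s_{L-m+1}^L)=V(s)$, then $\sigma(s)=\mu(\phi(s))$.
\item[(ii)] If $n=2$, then $\sigma(s)\ne\mu(\phi(s))$ if and only if $s=1^i2^{L-i}$ with $0<i<L$.
\end{itemize}
\label{lem:word}
\end{Lem}
\begin{pf}
The list $\phi(s)$ is a concatenation of increasing lists, one for each letter of $V(s)$.
Descents can occur only at the junctions of these lists, so there are at most $n$ pieces.
Moreover, $\sigma(s)=\mu(\phi(s))$ if and only if every junction is a descent.
The junction between consecutive letters $a<b$ of $V(s)$ is a descent if and only if some $b$
precedes some $a$ in $s$. This gives (ii). In (i), $b$ occurs among the first $m$ letters and $a$
among the last $m$, so every junction is a descent.
\end{pf}

\subsection{The Probability of a New Letter}
Let $\bS=\{S_i\}$ be a stationary process with values in $A_n$. We extend it to all $i\in\mathbb{Z}$,
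and write $p(s)$ for the probability of a word $s$. Put
\[
\Pi_L=\phi(S_1^L),\qquad Y_L=\sigma(S_1^L),\qquad V_L=V(S_1^L),\qquad r_L=\Pr\{Y_L\ne\mu(\Pi_L)\}.
\]
Let $T_a=\min\{t\ge1\mid S_t=a\}$, with $\min\emptyset=\infty$. The probability that the $L$-th letter is new is
\[
\eta_L=\Pr\{S_L\notin V_{L-1}\}=\sum_{a\in A_n}\Pr\{T_a=L\},
\]
where $V_0=\emptyset$. By stationarity,
\[
\Pr\{T_a=L+1\}\le\Pr\{S_2,\dots,S_L\ne a,\ S_{L+1}=a\}=\Pr\{T_a=L\}.
\]
Thus $\eta_L$ is non-increasing. This is the known concavity of $\Ex|V_L|=\eta_1+\dots+\eta_L$;
see \cite{Debowski2}. Since $\sum_L\eta_L\le n$, we have $\eta_L\le n/L$ and $\eta_L=o(1/L)$.

For $k\ge0$, let $B_k=\{L\in\mathbb{N}\mid 2^k\le L<2^{k+1}\}$ and $p_{a,k}=\Pr\{T_a\in B_k\}$. For $k\ge1$, put
\begin{equation}
u_k=\sum_{j\in B_{k-1}\cup B_k}\eta_j=\sum_{a\in A_n}(p_{a,k-1}+p_{a,k}).
\label{eq:u}
\end{equation}

\begin{Lem}
We have $\sum_{k\ge1}u_k\le2n$, and $r_L\le2u_k$ for all $k\ge1$ and $L\in B_k$. In particular, $r_L\to0$.
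\label{lem:r}
\end{Lem}
\begin{pf}
The first claim is immediate from (\ref{eq:u}). Let $m=\lfloor L/2\rfloor$, and let $U$ be the set of
letters in either $S_1^m$ or $S_{L-m+1}^L$. Then $U\subseteq V_L$, and $\Ex|U|=\Ex|V_m|$ by stationarity. So
\[
\Pr\{U\ne V_L\}\le\Ex|V_L|-\Ex|V_m|=\sum_{j=m+1}^L\eta_j\le u_k .
\]
Now apply Lemma \ref{lem:word} (i).
\end{pf}

\section{Permutation Excess Entropy}
Let $h=\lim_LH(S_1^L)/L$ be the entropy rate of $\bS$. It equals the permutation entropy rate
$\lim_LH(\Pi_L)/L$ \cite{Amigo,AKK,HN1}. Put
\[
E_L=H(S_1^L)-hL,\qquad E_L^*=H(\Pi_L)-hL,\qquad D_L=E_L-E_L^*=H(S_1^L|\Pi_L).
\]
The {\it excess entropy} is $\bE(\bS)=\lim_LE_L$. It exists in $[0,\infty]$, because $H(S_L|S_1^{L-1})$
decreases to $h$ \cite{CT}. The {\it permutation excess entropy} is $\bE^*(\bS)=\lim_LE_L^*$, if this limit
exists in $[-\infty,\infty]$. The mutual information $I(S_{1-l}^0;S_1^m)$ is non-decreasing in $l$ and $m$,
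and it tends to $E_m$ as $l\to\infty$ by the chain rule. This gives the standard formula \cite{CF}
\begin{equation}
\bE(\bS)=\sup_m I(S_{1-m}^0;S_1^m).
\label{eq:mi}
\end{equation}

\subsection{The Gap between the Two Block Entropies}
Let $V$ be the random set of letters that occur in the whole sequence $\bS$. By the Poincar\'e recurrence
theorem \cite{Walters}, almost surely every letter of $V$ occurs at infinitely many positive and
infinitely many negative times. Hence $\delta_L:=\Pr\{V_L\ne V\}\to0$.
Let $\hat S_i$ be the rank of $S_i$ in $V$. Since $V$ is shift invariant, the pairs $(S_i,\hat S_i)$ form a
stationary process. We write $\hat\bS=\{\hat S_i\}$ and define
\[
\Delta(\bS)=H(V|\hat S_1,\hat S_2,\dots)\in[0,n].
\]
If $\bS$ is ergodic, then $V$ is almost surely constant and $\Delta(\bS)=0$.
We omit the argument $\bS$ when no confusion can arise. Let $H_b$ be the binary entropy function.

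\begin{Lem}
$H(V_L|Y_L)\to\Delta(\bS)$ as $L\to\infty$, and $\bE(\hat\bS)=\bE(\bS)-\Delta(\bS)$.
\label{lem:delta}
\end{Lem}
\begin{pf}
By martingale convergence, $H(V|\hat S_1^L)\to\Delta$. Let $J$ be the indicator of $V_L\ne V$.
On $\{J=0\}$ we have $(V_L,Y_L)=(V,\hat S_1^L)$. Since $V_L$ and $V$ take at most $2^n$ values,
$H(V_L|Y_L,J)$ and $H(V|\hat S_1^L,J)$ differ by at most $n\delta_L$. Removing $J$ from the conditioning
changes each of them by at most $H_b(\delta_L)$. This proves the first claim.

The pairs $(S_1^L,V)$ and $(\hat S_1^L,V)$ determine each other, so
\[
H(S_1^L)-H(\hat S_1^L)=H(V|\hat S_1^L)-H(V|S_1^L).
\]
The last term is at most $H_b(\delta_L)+n\delta_L$ by Fano's inequality. Thus the difference tends to $\Delta$.
In particular $\hat\bS$ has entropy rate $h$, and the second claim follows.
\end{pf}

For ergodic processes, the first claim amounts to the result of \cite{HN4} that the excess entropy is
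preserved when ties are recorded. It remains to measure what is lost when they are not.

\begin{Pro}
As $L\to\infty$, with $k=\lfloor\log L\rfloor$,
\begin{equation}
\Delta-o(1)\le D_L\le\Delta+2(n-1)\,k\,u_k+o(1).
\label{eq:gap}
\end{equation}
If $n=2$, then
\begin{equation}
D_L=\Delta+r_L\log L+o(1),\qquad r_L=\sum_{i=1}^{L-1}p(1^i2^{L-i}).
\label{eq:binary}
\end{equation}
\label{pro:gap}
\end{Pro}
\begin{pf}
The word $S_1^L$ and the pair $(Y_L,V_L)$ determine each other, and $\Pi_L=\phi(Y_L)$.
By the chain rule and Lemma \ref{lem:delta},
\[
D_L=H(Y_L|\Pi_L)+H(V_L|Y_L)=H(Y_L|\Pi_L)+\Delta+o(1).
\]
Let $J$ be the indicator of $Y_L\ne\mu(\Pi_L)$. On $\{J=0\}$, $\Pi_L$ determines $Y_L$. Hence (\ref{eq:fibre}) gives
\begin{equation}
0\le H(Y_L|\Pi_L)\le H(J)+H(Y_L|\Pi_L,J)\le H_b(r_L)+(n-1)\,r_L\log(L+1).
\label{eq:fano}
\end{equation}
Since $r_L\le2u_k\to0$ and $\log(L+1)\le k+1$, we obtain (\ref{eq:gap}).

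Let $n=2$ and $x_i=p(1^i2^{L-i})$ for $0<i<L$. Lemma \ref{lem:word} (ii) gives $r_L=\sum_ix_i$, and
(\ref{eq:fano}) gives the upper bound in (\ref{eq:binary}). By stationarity,
$p(12^j)=p(2^j)-p(2^{j+1})=p(2^j1)$. Therefore
\[
x_i\le p(1^i2)\le\eta_{i+1},\qquad x_i\le p(12^{L-i})=p(2^{L-i}1)\le\eta_{L-i+1}.
\]
One of the two indices exceeds $L/2$ and $\eta_j\le2/j$, so $x_i\le4/L$.
On $\{J=1\}$, $\Pi_L$ is the identity and $Y_L=S_1^L$. Hence
\[
H(Y_L|\Pi_L)\ge H(Y_L|\Pi_L,J)=\sum_{i:\,x_i>0}x_i\log\frac{r_L}{x_i}\ge r_L\log L+r_L\log\frac{r_L}{4},
\]
with $0\log0=0$. The last term tends to $0$.
\end{pf}

\subsection{Exceptional Lengths}
By (\ref{eq:gap}), we have to show that $ku_k$ is small for most $k$.

\begin{Def}
For $X\subseteq\{2,3,\dots\}$, let $K(X)=\{k\ge1\mid X\cap B_k\ne\emptyset\}$. We call $X$
\[
\text{thin if}\ \sum_{k\in K(X)}\frac1k<\infty,\qquad
\text{very thin if}\ \sum_{k\in K(X)}\frac{\log k}{k}<\infty .
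\]
\end{Def}
Very thin sets are thin. Both classes contain the finite sets and are closed under subsets and finite unions.
A thin set has logarithmic density zero. Indeed, $\sum_{L\in B_k}1/L\le1$, so
$\sum_{L\in X,\,L\le N}1/L$ is at most the number of $k\in K(X)$ with $k\le\log N$, which is $o(\log N)$
by Kronecker's lemma.

Put $\psi(x)=-x\log x$. The next proof uses the fact, familiar from Kac's lemma \cite{Kac}, that the origin
is uniformly distributed in the gap between successive occurrences of a letter.

\begin{Lem}
$\sum_{k\ge0}\psi(p_{a,k})\le\bE(\bS)+6$ for every $a\in A_n$.
\label{lem:scale}
\end{Lem}
\begin{pf}
Let $T=T_a$ and $T'=\min\{t\ge1\mid S_{1-t}=a\}$. Almost surely, both are finite or both are infinite.
For finite $i,j$, stationarity shows that $\Pr\{T'=i,T=j\}$ depends only on $i+j$.
So, given a finite value of $N=T+T'-1$, each of $T$ and $T'$ is uniform on $\{1,\dots,N\}$.
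Since $N!\ge(N/e)^N$, the non-negative variables $\log N-\log T$ and $\log N-\log T'$ both have conditional mean
$\log N-N^{-1}\log N!\le\log e$.

Fix $m\ge1$, and put $F=\min\{\lfloor\log T\rfloor,m\}$ and $F'=\min\{\lfloor\log T'\rfloor,m\}$.
If $N$ is infinite, then $F=F'=m$. Otherwise
\[
|F-F'|\le1+(\log N-\log T)+(\log N-\log T').
\]
Thus $\Ex|F-F'|\le1+2\log e<4$. Comparing the law of $F-F'$ with the distribution $2^{-|y|}/3$ on $\mathbb{Z}$, we get
\[
H(F|F')\le H(F-F')\le\log3+\Ex|F-F'|<6 .
\]
Now $F$ is a function of $S_1^{2^m}$, and $F'$ is a function of $S_{1-2^m}^0$. By (\ref{eq:mi}),
\[
\sum_{k<m}\psi(p_{a,k})\le H(F)=I(F';F)+H(F|F')\le\bE+6 .
\]
Let $m\to\infty$.
\end{pf}

\begin{Lem}
There is a thin set $X$ such that $ku_k\to0$ as $k\to\infty$ with $k\notin K(X)$.
If $\bE(\bS)<\infty$, then $X$ can be chosen very thin.
\label{lem:thin}
\end{Lem}
\begin{pf}
For $\epsilon>0$, let $K_\epsilon=\{k\ge1\mid ku_k>\epsilon\}$. By Lemma \ref{lem:r},
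$\sum_{k\in K_\epsilon}1/k\le2n/\epsilon$.

Suppose that $\bE<\infty$, and put $c=\epsilon/(2n)$. For $k\in K_\epsilon$, one of the $2n$ terms in the last sum of
(\ref{eq:u}) exceeds $c/k$. For large $k$, all these terms lie in $[0,1/e]$, where $\psi$ is increasing.
So for large $k\in K_\epsilon$,
\[
\sum_{a\in A_n}\bigl(\psi(p_{a,k-1})+\psi(p_{a,k})\bigr)\ge\psi(c/k)\ge\frac{c}{2}\cdot\frac{\log k}{k}.
\]
Lemma \ref{lem:scale} now gives $\sum_{k\in K_\epsilon}(\log k)/k<\infty$.

Let $\omega(k)=(\log k)/k$ if $\bE<\infty$, and $\omega(k)=1/k$ otherwise. For each $j\ge1$, choose $k_j$ so that
the sum of $\omega$ over $K^{(j)}=\{k\in K_{1/j}\mid k\ge k_j\}$ is at most $2^{-j}$. Put $K=\bigcup_jK^{(j)}$
and $X=\bigcup_{k\in K}B_k$. Then $\sum_{k\in K}\omega(k)\le1$. If $k\notin K$ and $k\ge k_j$, then $ku_k\le1/j$.
\end{pf}

We can now prove the main theorem.

\begin{Thm}
Let $\bS$ be any finite-alphabet stationary process. Write $\bE=\bE(\bS)\in[0,\infty]$ and $\Delta=\Delta(\bS)$.
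\begin{itemize}
\item[(i)] There is a thin set $X$, very thin if $\bE<\infty$, such that $D_L\to\Delta$ and $E_L^*\to\bE-\Delta$
as $L\to\infty$ with $L\notin X$.
\item[(ii)] $\liminf_LD_L=\Delta$ and $\limsup_LE_L^*=\bE-\Delta$. In particular, if $\bE^*(\bS)$ exists, then
$\bE^*(\bS)=\bE-\Delta$.
\item[(iii)] $\displaystyle\lim_{N\to\infty}\frac1{\ln N}\sum_{L=1}^N\frac{E_L^*}{L}=\bE-\Delta$.
\item[(iv)] $\displaystyle\lim_{L\to\infty}I\bigl(\phi(S_{1-L}^0);\phi(S_1^L)\bigr)=\bE-\Delta$.
\end{itemize}
If $\bS$ is ergodic, then all these statements hold with $\Delta=0$.
\label{thm:main}
\end{Thm}
\begin{pf}
(i) Take $X$ from Lemma \ref{lem:thin}, and enlarge it to the union of the blocks $B_k$ with $k\in K(X)$.
This does not change $K(X)$. Then apply (\ref{eq:gap}) and $E_L^*=E_L-D_L$.

(ii) The lower bound in (\ref{eq:gap}) gives $\liminf_LD_L\ge\Delta$, and hence $\limsup_LE_L^*\le\bE-\Delta$.
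Equality follows from (i), since the complement of a thin set is infinite.

(iii) The logarithmic means of $E_L$ tend to $\bE$, also when $\bE=\infty$. By (\ref{eq:gap}) and
$\sum_{L\in B_k}1/L\le1$,
\[
\sum_{L=1}^N\frac{|D_L-\Delta|}{L}\le2(n-1)\sum_{1\le k\le\log N}ku_k+o(\log N).
\]
Since $\sum_ku_k<\infty$, the right-hand side is $o(\log N)$ by Kronecker's lemma.

(iv) Denote the mutual information by $M_L$. Corresponding blocks of $\bS$ and $\hat\bS$ have the same permutation type.
So $M_L\le\bE(\hat\bS)$ by (\ref{eq:mi}) and the data processing inequality.
For the converse, note that $\mu(\phi(S_1^L))=Y_L=\hat S_1^L$ with probability at least $1-r_L-\delta_L$.
By stationarity, $\mu(\phi(S_{1-L}^0))=\hat S_{1-L}^0$ with the same probability bound.
Fix $m$, and consider the last $m$ letters of $\mu(\phi(S_{1-L}^0))$ and the first $m$ letters of $\mu(\phi(S_1^L))$.
This pair lies in the finite set $A_n^m\times A_n^m$, and it equals $(\hat S_{1-m}^0,\hat S_1^m)$ with probability
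tending to $1$. By data processing and the continuity of mutual information on a finite set,
\[
\liminf_{L\to\infty}M_L\ge I(\hat S_{1-m}^0;\hat S_1^m).
\]
Taking the supremum over $m$, we obtain $M_L\to\bE(\hat\bS)$, which is $\bE-\Delta$ by Lemma \ref{lem:delta}.
\end{pf}

\section{Existence of the Limit}
Theorem \ref{thm:main} identifies the only possible value of $\bE^*(\bS)$. We now ask when the limit exists.

\begin{Thm}
Let $\bS$ be a stationary process with values in $A_n$.
\begin{itemize}
\item[(i)] If $\eta_L=o(1/(L\log L))$, or if $h=0$, then $\bE^*(\bS)$ exists and equals $\bE(\bS)-\Delta(\bS)$.
\item[(ii)] If $n=2$ and $\bE(\bS)<\infty$, then $\bE^*(\bS)$ exists if and only if
\[
\lim_{L\to\infty}(\log L)\sum_{i=1}^{L-1}p(1^i2^{L-i})=0 .
\]
\end{itemize}
\label{thm:exist}
\end{Thm}
\begin{pf}
(i) Under the first assumption, $u_k\le2^{k+1}\eta_{2^{k-1}}=o(1/k)$. So $D_L\to\Delta$ by (\ref{eq:gap}).
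If $h=0$, then $E_L^*=H(\Pi_L)$. This is non-decreasing, because $\Pi_L$ is obtained from $\Pi_{L+1}$ by deleting
the entry $L+1$. So the limit exists, and Theorem \ref{thm:main} (ii) gives its value.

(ii) Since $E_L\to\bE<\infty$, Theorem \ref{thm:main} (ii) shows that $\bE^*$ exists if and only if $D_L\to\Delta$.
Now use (\ref{eq:binary}).
\end{pf}

For $n\ge3$, we do not know an equally explicit necessary and sufficient condition.
The sufficient condition on $\eta_L$, however, is easy to check.

\begin{Cor}
Let $\bS$ be a finite-alphabet stationary process. Then $\bE^*(\bS)$ exists and equals $\bE(\bS)-\Delta(\bS)$
in each of the following cases.
\begin{itemize}
\item[(a)] $\Pr\{L<T_a<\infty\}=o(1/\log L)$ for every letter $a$.
\item[(b)] $\Pr\{S_0=S_t=a\}\le p(a)^2+o(1/\log t)$ as $t\to\infty$, for every letter $a$.
\item[(c)] $\bS$ is the output of a finite-state hidden Markov model with a stationary, not necessarily ergodic,
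internal process.
\end{itemize}
\label{cor:cases}
\end{Cor}
\begin{pf}
(a) By monotonicity, $(L/2)\eta_L\le\sum_{L/2<j\le L}\eta_j\le\sum_a\Pr\{L/2<T_a<\infty\}$.
So $\eta_L=o(1/(L\log L))$.

(b) If $p(a)=0$, then $T_a=\infty$ almost surely. Otherwise, let $f_L$ be the relative frequency of $a$ in $S_1^L$,
and let $c_t=\max\{0,\Pr\{S_0=S_t=a\}-p(a)^2\}$. Then
\[
{\rm Var}(f_L)\le\frac1L+\frac2L\sum_{t=1}^Lc_t=o(1/\log L).
\]
By Chebyshev's inequality, $\Pr\{T_a>L\}=\Pr\{f_L=0\}\le{\rm Var}(f_L)/p(a)^2$. So (a) holds.

(c) The internal process is a finite mixture of irreducible chains. In each of them, either $a$ is never emitted,
or there are $l\ge1$ and $\gamma>0$ such that, from every state, $a$ is emitted within $l$ steps with probability at least $\gamma$.
Thus $\Pr\{L<T_a<\infty\}$ decays exponentially, and (a) holds.
\end{pf}

With an ergodic internal process, (c) is the equality $\bE^*=\bE$ of \cite{HN3}.
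For Markov processes we obtain a closed formula without any ergodicity assumption.

\begin{Cor}
Let $\bS$ be a stationary Markov process on $A_n$. Let $C_1,\dots,C_m$ be its closed irreducible classes of positive
probability, and let $\alpha_1,\dots,\alpha_m$ be their probabilities. Let $P_i$ be the transition matrix on $C_i$,
with the states renumbered $1,\dots,|C_i|$ in increasing order, and put $\bar\alpha_i=\sum_{j:\,P_j=P_i}\alpha_j$. Then
\[
\bE^*(\bS)=\bE(\bS)-\sum_{i=1}^m\alpha_i\log\frac{\bar\alpha_i}{\alpha_i}.
\]
In particular, $\bE^*(\bS)=\bE(\bS)$ if and only if $P_1,\dots,P_m$ are distinct.
\label{cor:markov}
\end{Cor}
\begin{pf}
We have $V=C_i$ with probability $\alpha_i$. Given this event, $\hat\bS$ is the stationary Markov process with matrix $P_i$.
Let $Q$ be the random matrix equal to $P_i$ on $\{V=C_i\}$. By the ergodic theorem, $Q$ is almost surely determined by the
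transition frequencies of $\hat S_1,\hat S_2,\dots$. Given $Q$, the process $\hat\bS$ is independent of $V$.
Hence $\Delta=H(V|Q)$, which is the displayed sum. Apply Corollary \ref{cor:cases} (c), and recall that $\bE<\infty$ for
a finite Markov process.
\end{pf}

The case $m=1$ is Theorem 14 of \cite{HN1}. The non-ergodic example given there is the case
$P_1=P_2=(1)$ and $\alpha_1=\alpha_2=1/2$.

\section{Mixing Counter-Examples}
In this section we show that the exceptional sets in Theorem \ref{thm:main} (i) are best possible.
Our examples are functions of Markov chains with countably many states. Such processes were used in
\cite{Debowski1,TC} to produce infinite excess entropy. The chains below can have very small excess entropy.

Let $w=(w_k)_{k\ge1}$ be a probability vector with $w_1>0$, and put $\theta_j=w_j2^{-j}/\sum_kw_k2^{-k}$.
Define a Markov chain $\{Z_i\}$ on the states $(k,s)$ with $w_k>0$ and $s\in\{1,2\}$ as follows.
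At $(k,s)$, the chain stays with probability $1-2^{-k}$ and leaves with probability $2^{-k}$.
On leaving $(k,1)$, it moves to $(k,2)$. On leaving $(k,2)$, it moves to $(j,1)$ with probability $\theta_j$.

The distribution giving mass $w_k/2$ to $(k,s)$ is stationary, because the flows into and out of $(k,s)$ both
equal $w_k2^{-k}/2$. The chain is irreducible and aperiodic, so its stationary version is mixing.
Let $\bS^w$ be the process of its second coordinates. It is binary, stationary and mixing, and hence $\Delta(\bS^w)=0$.

\begin{Lem}
The process $\bS^w$ has the following properties.
\begin{itemize}
\item[(i)] $\eta_L=\sum_kw_k2^{-k}(1-2^{-k})^{L-2}$ for $L\ge2$.
\item[(ii)] $D_L\ge kw_k/64-o(1)$ as $L\to\infty$, where $k=\lfloor\log L\rfloor$.
\item[(iii)] $\bE(\bS^w)\le H(w)+1-w_1$, where $H(w)=\sum_k\psi(w_k)$.
\end{itemize}
\label{lem:example}
\end{Lem}
\begin{pf}
The first coordinate of the chain can change only when the letter changes from $2$ to $1$. So for $0<i<L$,
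\[
p(1^i2^{L-i})=\frac12\sum_kw_k2^{-k}(1-2^{-k})^{L-2}.
\]
Since $\eta_L=p(1^{L-1}2)+p(2^{L-1}1)$ and $p(2^{L-1}1)=p(12^{L-1})$, we obtain (i).
We also obtain $r_L=(L-1)\eta_L/2$.

For $k\ge1$ and $L\in B_k$, we have $(L-1)2^{-k}\ge1/2$ and
$(1-2^{-k})^{L-2}\ge(1-2^{-k})^{2^{k+1}}\ge1/16$. Keeping only the $k$-th term in (i) gives $r_L\ge w_k/64$.
Now (ii) follows from (\ref{eq:binary}).

For (iii), we may assume that $H(w)<\infty$. By the Markov property and data processing,
\[
I(S_{1-m}^0;S_1^m)\le I(Z_0;Z_1)\le H(Z_1)-H(S_1|Z_0).
\]
Here $H(Z_1)=H(w)+1$. From either state $(1,s)$ the next letter is uniformly distributed, so $H(S_1|Z_0)\ge w_1$.
Apply (\ref{eq:mi}).
\end{pf}

\begin{Thm}
Let $X\subseteq\{2,3,\dots\}$ be infinite.
\begin{itemize}
\item[(i)] If $X$ is thin, there is a binary stationary mixing process with $D_L\to\infty$ along $X$.
\item[(ii)] If $X$ is very thin and $\epsilon>0$, there is a binary stationary mixing process with $\bE<\epsilon$
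and $E_L^*\to-\infty$ along $X$. In particular, its permutation excess entropy does not exist.
\item[(iii)] There is a binary stationary mixing process with $\bE<\infty$ and $\eta_L=O(1/(L\log L))$
whose permutation excess entropy does not exist.
\end{itemize}
\label{thm:counter}
\end{Thm}
\begin{pf}
Let $K=K(X)$. Put $\omega(k)=1/k$ in case (i) and $\omega(k)=(\log k)/k$ in case (ii).
Since $\sum_{k\in K}\omega(k)<\infty$, there are numbers $g_k\ge1$ with $g_k\to\infty$ and
$\sum_{k\in K}g_k\omega(k)<\infty$. For $k_0\ge2$, put
\[
t=\sum_{k\in K,\,k\ge k_0}\frac{g_k}{k}.
\]
Then $t\to0$ as $k_0\to\infty$. Take $k_0$ so large that $t<1$. Define $w_k=g_k/k$ for $k\in K$ with $k\ge k_0$,
$w_1=1-t$, and $w_k=0$ otherwise. By Lemma \ref{lem:example} (ii), $D_L\ge g_k/64-o(1)$ for $L\in X\cap B_k$ and $k\ge k_0$.
Thus $D_L\to\infty$ along $X$, which proves (i).

In case (ii), $g_k\ge1$ gives $\psi(g_k/k)\le g_k\omega(k)$. By Lemma \ref{lem:example} (iii),
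\[
\bE(\bS^w)\le t+\psi(1-t)+\sum_{k\in K,\,k\ge k_0}g_k\omega(k).
\]
This is less than $\epsilon$ for large $k_0$. Then $E_L^*\le\epsilon-D_L\to-\infty$ along $X$,
whereas $\limsup_LE_L^*=\bE\ge0$ by Theorem \ref{thm:main} (ii).

(iii) Let $w_1=1/2$, let $w_k=1/k$ for $k=4,8,16,\dots$, and let $w_k=0$ otherwise.
Then $H(w)<\infty$, so $\bE<\infty$. Lemma \ref{lem:example} (ii) gives $\limsup_LD_L\ge1/64$.
Hence $\liminf_LE_L^*\le\bE-1/64$, while $\limsup_LE_L^*=\bE$.
To bound $\eta_L$ for $L\ge3$, split the sum in Lemma \ref{lem:example} (i) at $k=\frac12\log L$, and use $w_k\le1/k$:
\[
\eta_L\le e^{-(L-2)/\sqrt L}+\frac{2}{\log L}\sum_{k\ge1}2^{-k}e^{-(L-2)2^{-k}}
\le e^{-(L-2)/\sqrt L}+\frac{4}{(L-2)\log L}.
\]
The last step uses $2^{-k}e^{-c2^{-k}}\le2\int_{2^{-k-1}}^{2^{-k}}e^{-cx}dx$ with $c=L-2$.
\end{pf}

Theorems \ref{thm:main} and \ref{thm:counter} together determine which sets of block lengths work for all processes.

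\begin{Cor}
Let $X\subseteq\{2,3,\dots\}$ be infinite.
\begin{itemize}
\item[(i)] $\liminf_{L\in X}D_L=\Delta(\bS)$ holds for every finite-alphabet stationary process $\bS$
if and only if $\sum_{k\in K(X)}1/k=\infty$.
\item[(ii)] $\limsup_{L\in X}E_L^*=\bE(\bS)-\Delta(\bS)$ holds for every finite-alphabet stationary process $\bS$
with $\bE(\bS)<\infty$ if and only if $\sum_{k\in K(X)}(\log k)/k=\infty$.
\end{itemize}
If the series in (i) converges, then the lower limit there is $\infty$ for some binary mixing process.
If the series in (ii) converges, then the upper limit there is $-\infty$ for some binary mixing process with finite excess entropy.
\label{cor:exact}
\end{Cor}
\begin{pf}
If $X$ is not thin, then it has infinitely many elements outside any thin set. The same holds with ``very thin'' in place of ``thin''.
So the ``if'' parts follow from Theorem \ref{thm:main} (i) and (ii). The remaining claims are Theorem \ref{thm:counter} (i) and (ii).
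\end{pf}

For example, the lengths $2^j$ satisfy both divergence conditions, and the lengths $2^{j^2}$ satisfy neither.
The lengths $2^{\lfloor j(\log j)^2\rfloor}$, $j\ge2$, satisfy the second but not the first.

We close with two further limits on Theorem \ref{thm:main}.
First, the logarithmic means in part (iii) cannot be replaced by arithmetic means.
Apply Theorem \ref{thm:counter} (ii) to the very thin set $X=\bigcup_{j\ge1}B_{j^2}$.
For $N=2^{j^2+1}-1$, the block $B_{j^2}$ contains more than half of the lengths $1,\dots,N$. Since $D_L\ge0$, we get
\[
\frac1N\sum_{L=1}^NE_L^*\le\bE-\frac12\min_{L\in B_{j^2}}D_L\to-\infty\qquad(j\to\infty).
\]
Second, the alphabet must be finite. Let the $S_i$ be independent with $\Pr\{S_i=a\}=2^{-a}$ for $a\in\mathbb{N}$.
Condition on $\Pi_L=\pi$ and on all letters of $S_1^L$ except the one at position $\pi(L)$.
The remaining letter is then distributed as $S_1$ conditioned to be at least some threshold, so it has entropy $2$.
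Thus $D_L\ge2$ for every $L$, although the process is ergodic and has zero excess entropy.

\end{document}
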